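\documentclass[fleqn,10pt]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumerate}

\newcommand{\R}{\ensuremath{\mathbb{R}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{A Short Convergence Proof for Douglas-Rachford Iterations
with a Weakly Convex Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayram and Selesnick proved that the Douglas-Rachford algorithm minimizes the
sum of a $\rho$-strongly convex, $\sigma$-smooth function and a $\rho$-weakly
convex function for every step-size up to $1/\sqrt{\sigma\rho}$. We give a
short, self-contained proof of their theorem. The classical argument for convex
functions needs only that a sum of two inner products be non-negative. We show
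that this remains true in the weakly convex case, by adding two elementary
inequalities whose remainders cancel. No Lipschitz or differentiability
property of either proximity operator is invoked, and one computation covers
both orderings of the algorithm.
\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{eqn:problem}
\min_{x\in\R^n} \bigl\{ h(x) = f(x) + g(x) \bigr\},
\end{equation}
in which $f$ is a smooth data term and $g$ is a penalty whose lack of convexity
is offset by the curvature of $f$. Bayram and Selesnick \cite{BS} showed that
the Douglas-Rachford algorithm, although designed for convex $f$ and $g$, still
solves \eqref{eqn:problem} under a bound on the step-size. The purpose of this
paper is to simplify the proof of that result.

\subsection*{The Algorithm for Convex Functions}
Throughout, $\|\cdot\|$ is the Euclidean norm.
\begin{defn}
For a function $q$ and $\alpha>0$, the proximity operator and the reflection of
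$q$ are
\begin{align*}
J_{\alpha q}(w) &= \arg\min_p \frac{1}{2\alpha}\|p-w\|^2 + q(p),\\
U_q &= 2J_{\alpha q} - I,
\end{align*}
provided that the minimizer exists and is unique for every $w$.
\end{defn}

Let $(q,r)$ stand for either $(f,g)$ or $(g,f)$. The Douglas-Rachford
iterations that treat $q$ first are
\begin{equation}\label{eqn:DR}
z^{k+1} = (1-\lambda)\,z^k + \lambda\,U(z^k),\qquad U = U_r\,U_q .
\end{equation}
For convex functions, their convergence \cite{LM,EB} rests on the fact that
neither reflection increases distances.

\subsection*{The Algorithm for a Weakly Convex Penalty}
\begin{defn}
Let $\rho\geq0$. A proper, lower semicontinuous function
$g:\R^n\to\R\cup\{+\infty\}$ is $\rho$-weakly convex if
$\tilde g = g+\frac{\rho}{2}\|\cdot\|^2$ is convex.
\end{defn}

The reflection of such a function can increase distances. Nevertheless, the
following holds.

\begin{prop}[{\cite[Prop.~2]{BS}}]\label{prop:main}
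Let $g$ be $\rho$-weakly convex and let $f-\frac{\rho}{2}\|\cdot\|^2$ be
convex, with $\nabla f$ Fr\'echet differentiable and $\sigma$-Lipschitz on
$\R^n$. Let $h=f+g$ have a minimizer, and take
\[
0<\alpha\leq 1/\sqrt{\sigma\rho},\qquad 0<\lambda<1 .
\]
Then, for both choices of $(q,r)$ and every $z^0$, the sequence \eqref{eqn:DR}
has a limit $z^*$, and $J_{\alpha q}(z^*)$ minimizes $h$.
\end{prop}

For $\rho=0$ the upper bound on $\alpha$ is void. Since $\rho\leq\sigma$, we
always have $\alpha\rho\leq1$. If $\alpha\rho<1$, the problem defining
$J_{\alpha g}$ is strongly convex and so has a unique solution. In the one
remaining case, $\sigma=\rho=1/\alpha$, the statement presupposes that
$J_{\alpha g}$ is well-defined. Our proof covers this case too.

\subsection*{Related Work and Contribution}
The proof in \cite{BS} finds a Lipschitz constant for each reflection and
determines when their product is at most one. For $U_f$, it uses Minty's
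theorem and the inverse function theorem to differentiate $J_{\alpha f}$. For
$U_g$, it rewrites $J_{\alpha g}$ as a rescaled proximity operator of
$\tilde g$ and appeals to firm non-expansivity. The fixed points are then
identified through a result from a separate paper on iterative thresholding.

Both constants have other derivations. Giselsson and Boyd \cite[Thm.~1]{GB}
obtain the first by conjugate duality and cocoercivity. Giselsson and Moursi
\cite[Prop.~2.16]{GM} obtain the second by decomposing the resolvent. For
$\alpha\rho<1$, Prop.~\ref{prop:main} can also be deduced from recent work of
Brice\~no-Arias, Rold\'an and Taylor \cite[Props.~2, 3]{BRT}. One moves the
quadratic from $f$ to $g$, rewrites \eqref{eqn:DR} as a method with two
step-sizes, and combines their averagedness estimates with the Baillon-Haddad
theorem. Further analyses of strongly plus weakly convex problems include
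\cite{GHY}, where the strong convexity modulus is strictly the larger,
\cite{DP}, where the parameters of the method are adapted to the moduli, and
\cite{GH}, where the moduli are equal. (We know \cite{GH} only from its
abstract, and do not compare with its proof.)

The proof below works directly with gradients and subgradients, and dispenses
with the separate study of the two proximity operators. Beyond calculus and the
diagonalization of a symmetric matrix, it uses only the first-order optimality
condition for a convex problem. Our contribution is the cancellation in
Lemma~\ref{lem:ne}, which replaces Lemmas~1--3 and Prop.~4 of \cite{BS}.

The other ingredients are known. The overall plan, non-expansivity followed by
averaging, is that of \cite{LM,EB,BS}. Inequality \eqref{eqn:f} is a form of
the standard inequality for smooth strongly convex functions
\cite[Thm.~2.1.12]{Nes}. Both \eqref{eqn:f} and \eqref{eqn:g} are
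semimonotonicity inequalities in the sense of \cite{EPLP}, where such
inequalities are applied to Douglas-Rachford splitting. The fixed point
computation (see, e.g., \cite[Lemma~4.1]{DP}) and the final
Krasnosel'ski\u{\i}-Mann argument \cite{BC} are classical. We include proofs of
all of these.

\subsection*{Outline}
Section~\ref{sec:main} contains the proof and a discussion of its by-products.
Section~\ref{sec:conc} gives an outlook.

\section{Convergence by Cancellation
(Proof of Prop.~\ref{prop:main})}\label{sec:main}

Multiplying $f,g,\rho,\sigma$ by $\alpha$, we may assume that
\[
\alpha=1,\qquad \rho\sigma\leq1,\qquad 0\leq\rho\leq1 .
\]
Write $\partial f(p)=\{\nabla f(p)\}$ and
$\partial g(p)=\partial\tilde g(p)-\rho p$, where $\partial\tilde g$ is the
convex subdifferential. Recall that, for a differentiable convex $\psi$, a
point $p$ minimizes $\psi+\tilde g$ if and only if
$-\nabla\psi(p)\in\partial\tilde g(p)$. Apply this with
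$\psi=f-\frac\rho2\|\cdot\|^2$ and with
$\psi=\frac12\|\cdot-w\|^2-\frac\rho2\|\cdot\|^2$ to get
\begin{align}
p \text{ minimizes } h &\iff 0\in\partial f(p)+\partial g(p),\label{eqn:opt}\\
p=J_g(w) &\iff w-p\in\partial g(p).\label{eqn:prox}
\end{align}
Setting a gradient to zero gives \eqref{eqn:prox} for $f$ as well. Thus each
reflection writes its input as $p+s$, with $s$ a subgradient at $p$, and
returns $p-s$.

\subsection{Non-Expansivity of $U$}

\begin{lem}\label{lem:ne}
For all $z,z'$, we have $\|U(z)-U(z')\|\leq\|z-z'\|$.
\end{lem}
\begin{proof}
Apply $U$ to $z$ and to $z'$. Let $(x,u)$ be the difference of the two pairs
$(p,s)$ used by $U_f$, and let $(y,v)$ be the same difference for $U_g$. Then
$U_f$ turns the difference $x+u$ into $x-u$, and $U_g$ turns $y+v$ into $y-v$.
In either order, therefore,
\begin{equation}\label{eqn:S}
\|z-z'\|^2-\|U(z)-U(z')\|^2=4S,
\end{equation}
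where $S=\ip{x}{u}+\ip{y}{v}$. We must show that $S\geq0$.

We have $u=Hx$, where $H$ is the mean of $\nabla^2f$ along a segment. This
matrix is symmetric, and each of its eigenvalues $\mu\in[\rho,\sigma]$
satisfies $(\mu-\rho)(1-\rho\mu)\geq0$. Hence
\begin{equation}\label{eqn:f}
F:=\ip{u-\rho x}{x-\rho u}\geq0 .
\end{equation}
Next, $b=v+\rho y$ is a difference of subgradients of the convex function
$\tilde g$, so that $\ip{b}{y}\geq0$. Hence
\begin{equation}\label{eqn:g}
\begin{split}
G&:=\ip{v+\rho y}{y+\rho v}\\
&\phantom{:}=(1-\rho^2)\ip{b}{y}+\rho\|b\|^2\geq0 .
\end{split}
\end{equation}

Put $\eps=1$ if $f$ comes first, and $\eps=-1$ otherwise. Expanding the inner
products gives
\begin{align*}
F&=(1-\eps\rho)^2\ip{x}{u}-\rho\,\|x-\eps u\|^2,\\
G&=(1-\eps\rho)^2\ip{y}{v}+\rho\,\|y+\eps v\|^2 .
\end{align*}
The output of the first reflection is the input of the second, so
$x-\eps u=y+\eps v$. The two norms cancel, leaving
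\begin{equation}\label{eqn:key}
(1-\eps\rho)^2\,S=F+G\geq0 .
\end{equation}
This proves $S\geq0$ unless $\eps=\rho=1$. In that case \eqref{eqn:f} forces
$x=u$, so $U_f(z)=U_f(z')$ and hence $U(z)=U(z')$.
\end{proof}

\subsection{Fixed Points of $U$}

\begin{lem}\label{lem:fix}
$U$ has a fixed point, and $J_q(z)$ minimizes $h$ for every fixed point $z$.
\end{lem}
\begin{proof}
Write $z=p+s$ with $s\in\partial q(p)$, that is, with $p=J_q(z)$. Then
$U(z)-z=2\bigl(J_r(p-s)-p\bigr)$. By \eqref{eqn:prox}, $z$ is fixed exactly
when $-s\in\partial r(p)$. By \eqref{eqn:opt}, an $s$ with $s\in\partial q(p)$
and $-s\in\partial r(p)$ exists exactly when $p$ minimizes $h$. Both claims
follow.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:main}}\label{sec:end}
Let $\bar z$ be any fixed point of $U$, and put $d^k=z^k-U(z^k)$. By
\eqref{eqn:DR} and Lemma~\ref{lem:ne},
\begin{align*}
&\|z^{k+1}-\bar z\|^2+\lambda(1-\lambda)\|d^k\|^2\\
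&\quad=(1-\lambda)\|z^k-\bar z\|^2+\lambda\|U(z^k)-\bar z\|^2\\
&\quad\leq\|z^k-\bar z\|^2 .
\end{align*}
So $(z^k)$ is bounded and $d^k\to0$. Let $z^*$ be a cluster point. It is a
fixed point, because $U$ is continuous. Taking $\bar z=z^*$ shows that
$\|z^k-z^*\|$ is non-increasing, and hence $z^k\to z^*$. By
Lemma~\ref{lem:fix}, $J_q(z^*)$ minimizes $h$. \qed

\subsection{Discussion: By-Products of the Proof}
The proof is now complete, and nothing in it depends on the following remarks.

\subsubsection{Second derivatives are unnecessary}
The Hessian was used only to obtain \eqref{eqn:f}. If $\nabla f$ is merely
$\sigma$-Lipschitz, convolve $f$ with a smooth, compactly supported probability
density. This preserves $\rho$ and $\sigma$, and the gradients converge
pointwise to $\nabla f$ as the support shrinks to the origin. So \eqref{eqn:f},
and with it Prop.~\ref{prop:main}, still holds.

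\subsubsection{Relation to the Lipschitz constants}
By polarization,
\begin{align*}
4F&=(1-\rho)^2\|x+u\|^2-(1+\rho)^2\|x-u\|^2,\\
4G&=(1+\rho)^2\|y+v\|^2-(1-\rho)^2\|y-v\|^2 .
\end{align*}
For $\rho<1$, the signs of $F$ and $G$ therefore recover the two Lipschitz
bounds that are multiplied in \cite{BS}. The saving comes from the variables:
in terms of points and subgradients, each bound factors into an inner product
whose sign can be read off from the hypotheses.

\subsubsection{The case $\lambda=1$}
Identity \eqref{eqn:key} retains more than the product of these bounds, which
equals one. Suppose $0<\rho\sigma<1$, so that the step-size condition is
strict, and take $\lambda=1$. Use the notation of Lemma~\ref{lem:ne} with
$z=z^k$ and $z'=\bar z$. Summing \eqref{eqn:S} over $k$ shows that $S\to0$,
whence $F,G\to0$ by \eqref{eqn:key}. The eigenvalue computation and
\eqref{eqn:g} give
\[
F\geq\frac{1-\rho\sigma}{\sigma}\,\|u-\rho x\|^2,\qquad
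G\geq\rho\,\|v+\rho y\|^2 .
\]
Since $d^k=2(u+v)$ and $x-y=\eps(u+v)$, it follows that
\[
\tfrac12(1-\eps\rho)\,d^k=(u-\rho x)+(v+\rho y)\to0 .
\]
The argument of Section~\ref{sec:end} now gives the conclusion of
Prop.~\ref{prop:main} for these Peaceman-Rachford iterations as well. This
extension can also be deduced from \cite[Prop.~3]{BRT}.

\section{Outlook}\label{sec:conc}
For convex functions, both terms of $S$ are non-negative. With a weakly convex
penalty one term may be negative, but the step-size condition makes the other
large enough to compensate. The comparison is possible because both terms are
measured against the single vector that passes from one reflection to the next.
For sums of more than two functions, a problem raised in \cite{BS}, several
such vectors appear. Convergence results are available when the convexity
moduli have a positive sum \cite{AT}. We have not investigated whether a
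similar cancellation gives an equally short proof when that sum is zero.

\end{document}
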